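\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\pref}{\pi_{\mathsf{ref}}}
\newcommand{\sen}{s_{\mathsf{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Federated Multi-task Reinforcement Learning without Realizability:\\
A Square-Root Law for Dimension-Free Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated multi-task reinforcement learning (RL), agents who share an environment but hold private rewards seek to maximize their average return. Existing natural policy gradient methods either exchange tables as large as the state-action space, or combine a coverage condition with function approximation and retain its approximation error. This paper determines what coverage alone can achieve. We consider discounted Markov decision processes with commonly known dynamics and arbitrarily many states, and count the bits exchanged per decision.

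Let $H$ be the effective horizon, and let $\kappa$ be the second-moment concentrability of an optimal policy with respect to a reference policy. We prove that the communication complexity of acting $\varepsilon$-optimally is
\[
\exp\Big(\widetilde\Theta\big(\min\{H,\ \sqrt{\kappa H}/\varepsilon\}\big)\Big).
\]
The upper bound does not depend on the number of states and assumes nothing about the form of the value functions. It comes from an accelerated flow method whose iterates are evaluated on demand. The lower bound holds for all interactive randomized protocols. Coverage therefore reduces the exponent from $H$ to $\sqrt H$, but it cannot replace realizability if communication is to be polynomial.
\end{abstract}

\tableofcontents

\section{Introduction}

Federated reinforcement learning lets several parties solve a sequential decision problem together while their data stay where they were collected. In its multi-task form, the parties face the same dynamics and disagree about what is desirable. Each has its own reward function, and they want one way of acting that is best on average. Since no party knows the average reward, they must communicate.

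\citet{yang2023} showed that natural policy gradient (NPG) methods suit this problem well. Their FedNPG method converges in a number of iterations that is independent of the number of states. Each iteration, however, transmits a full Q-table. For large state spaces they proposed an actor-critic variant, FedNAC, which transmits only a parameter vector. Its guarantee rests on two kinds of assumptions. The first is \emph{coverage}: the visitation distributions of interest have bounded density ratios. The second is \emph{realizability}: the local Q-functions are nearly linear in known features. The error in the second assumption stays in the final bound, however long the agents communicate.

Coverage can be checked or arranged from the shared dynamics. Realizability is a claim about everybody's private rewards, and it is natural to try to drop it. One can do so by sparse sampling \citep{kearns2002}, in which the agents pool their rewards on a lookahead tree before each decision. The cost is independent of the number of states but exponential in the effective horizon $H=1/(1-\gamma)$, and coverage plays no role in it. This raises the question:
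\begin{center}
\emph{How much \textbf{dimension-free communication} does multi-task RL require\\ under \textbf{coverage alone}, with no realizability assumption?}
\end{center}

\subsection{Our contributions}

We answer this question up to logarithmic factors in the exponent. Values are normalized to $[0,1]$, and $\kappa$ bounds the second moment of the density ratio between an optimal policy and a reference policy. Table~\ref{tb} summarizes the results.
\begin{itemize}
\item We propose a protocol, FedFlow, that acts $\varepsilon$-optimally using $H^{O(\sqrt{\kappa H}/\varepsilon)}$ bits per link, action and decision, up to a logarithm of the number of agents. Each decision takes one summation over the network.
\item We show that every protocol needs $\exp(\Omega(R/\log R))$ bits, where $R=\min\{H,\sqrt{\kappa H}/\varepsilon\}$. This holds with two agents, two actions and unlimited local computation. The exponent is thus tight in $H$, $\kappa$ and $\varepsilon$ simultaneously.
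\item In terms of the distribution mismatch coefficient $\vartheta_\rho$ used to analyze FedNAC, the complexity is $\exp(\widetilde\Theta(\sqrt{\vartheta_\rho}))$ for two actions and small constant accuracy.
\item Even when \emph{all} policies have concentrability at most $17$, constant accuracy can require $\exp(\widetilde\Omega(\sqrt H))$ bits. Under coverage alone, no protocol with polynomial, dimension-free communication can be free of an error floor.
\end{itemize}
To our knowledge, FedFlow is the first method, federated or not, whose cost under concentrability of visitation distributions is both independent of the number of states and subexponential in the horizon, without function approximation. Two features of the model should be kept in mind: the dynamics are known to all agents, and the agents may communicate while acting. Remark~\ref{rmk:runtime} shows that the second is unavoidable.

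\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
method & assumptions & communication & sub-optimality\\
\midrule
FedNPG \citep{yang2023} & tabular & $|\cS||\cA|\cdot\mathrm{poly}$ & $\varepsilon$\\
FedNAC \citep{yang2023} & coverage, $p$ features & $p\cdot\mathrm{poly}$ & $\varepsilon+{}$approx.\ term\\
\midrule
sparse sampling \citep{kearns2002} & none & $\exp(\widetilde O(H))$ & $\varepsilon$\\
FedFlow (Theorem~\ref{thm:up}) & coverage & $\exp(\widetilde O(\sqrt{\kappa H}/\varepsilon))$ & $\varepsilon$\\
any protocol (Theorem~\ref{thm:low}) & coverage & $\exp(\widetilde\Omega(R))$ & $\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Communication per link. The first two rows count real numbers sent during training, and FedNAC needs only sampled trajectories. The other rows count bits per decision, for a fixed number of agents and actions.}\label{tb}
\end{table}

\subsection{Related work}

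\paragraph{Federated and multi-task RL.}
Policy optimization with private rewards is studied by \citet{zeng2021,yang2023,zeng2024,zhu2024}. These methods transmit policy or critic parameters, so the message length is set by the representation. \citet{salgia2024} prove communication lower bounds for tabular Q-learning with intermittent averaging and a common reward. Our lower bound places no restriction on the algorithm, and its source is that the rewards are private.

\paragraph{Coverage in large state spaces.}
Coverage yields polynomial guarantees when suitable value functions or density ratios belong to known classes \citep{zhan2022,xie2023,mhammedi2024}. Without such classes, \citet{krish2025} prove a $2^{\Omega(H)}$ lower bound for proper deterministic policy learners with generative access, at coverability two. The dynamics are unknown there, whereas here only the rewards are. An exponent of order $\sqrt H$ has also appeared in a different problem, agnostic policy learning under spanning capacity \citep{spanning2026}.

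\paragraph{Flow algorithms and local computation.}
Combining accelerated gradient steps with electrical projections is an idea of \citet{lee2013} for maximum flow. We use it with the momentum scheme of \citet{beck2009} and a total-variance bound in the style of \citet{azar2013}. Evaluating an iterative algorithm at a single point goes back to \citet{parnas2007}. Our evaluator is a multilevel Monte Carlo scheme \citep{giles2008} of the recursive kind applied to Bellman equations by \citet{beck2023}. The new step is to show that a violation of flow conservation, measured in the electrical norm, affects the resulting policy at scale $\sqrt H$ instead of $H$.

\paragraph{Interactive proofs and secret sharing.}
The hard instance is a game against nature \citep{papa1985} in which a false claim tends to stay false, as in the sum-check protocol \citep{lund1992} and its two-party form \citep{aaronson2009}. It hides the optimal action by recursive secret sharing \citep{shamir1979,bogdanov2016}. We pass from secrecy to communication by the pattern matrix method \citep{sherstov2011}. The new step is a bit-by-bit sharing scheme whose density ratio is only linear in its length, which is what makes the exponent tight.

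\paragraph{Notation.}
We write $u_+=\max\{u,0\}$, applied entrywise to functions. The symbols $O$ and $\Omega$ hide universal constants. A tilde hides factors polylogarithmic in the problem parameters other than $|\cS|$. The field with two elements is $\F_2$.

\section{Model and backgrounds}

\subsection{Markov decision processes}

An environment consists of finite sets $\cS$ and $\cA$, a transition kernel $P$, an initial distribution $\rho$, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Given a reward $r:\cS\times\cA\to[0,1]$, let $V^\pi\in[0,H]$ be the value function of a policy $\pi$, and let $V^\star$ be the optimal one. For $V:\cS\to\mathbb R$ write $V(\rho)=\E_{s\sim\rho}V(s)$ and $PV(s,a)=\E_{s'\sim P(\cdot|s,a)}V(s')$. The visitation distribution and the normalized value are
\[
d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a),\qquad
J(\pi)=(1-\gamma)V^\pi(\rho)=\sum_{s,a}d^\pi(s,a)r(s,a).
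\]
Let $J^\star=\max_\pi J(\pi)$ and $d^\pi(s)=\sum_ad^\pi(s,a)$. The visitation distributions form a polytope, and each is attained by a stationary policy. Telescoping along a trajectory gives
\begin{equation}\label{eq:flow}
\sum_{s,a}d^\pi(s,a)\big(V(s)-\gamma PV(s,a)\big)=(1-\gamma)V(\rho)\qquad\text{for all }V:\cS\to\mathbb R.
\end{equation}

\subsection{Coverage}

Fix a stationary reference policy $\pref$ and put $\mu=d^{\pref}$.

\begin{definition}[concentrability]
The concentrability of a policy $\pi$ is
\[
C(\pi)=\E_{(s,a)\sim\mu}\Big[\big(d^\pi(s,a)/\mu(s,a)\big)^2\Big],
\]
with $C(\pi)=\infty$ if $d^\pi$ has mass outside the support of $\mu$.
\end{definition}

This second moment has the same form as the transfer coefficient in Assumption~4 of \citet{yang2023}. We need it for only one good policy. We also consider their mismatch coefficient
\[
\vartheta_\rho=H\max_s\,d^{\pi^\star}(s)/\rho(s),
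\]
where $\pi^\star$ is an optimal policy.

\section{Federated flow methods for multi-task RL}

\subsection{Federated multi-task RL}

There are $N$ agents on a connected graph. All of them know the environment and $\pref$, and they share public random bits. Only agent $n$ knows its reward $r_n:\cS\times\cA\to[0,1]$. Values and optimality always refer to the average reward $r=\frac1N\sum_nr_n$.

The agents steer one trajectory. At each step they observe the state, exchange messages with their neighbors, and agree on an action. Local computation and memory are unrestricted. If only one agent observes the state, announcing it adds $\lceil\log_2|\cS|\rceil$ bits per decision.

\begin{definition}[cost and accuracy]
A protocol has cost $B$ if at most $B$ bits cross each link before the first action, and at most $B$ bits between consecutive actions. It is $\varepsilon$-optimal for given rewards if its expected normalized return is at least $J^\star-\varepsilon$.
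\end{definition}

Training a policy and then deploying it is the special case in which all bits are sent before the first action.

\begin{rmk}[communication while acting is necessary]\label{rmk:runtime}
Let all states be absorbing, let $\cA=\{0,1\}$, and let $\rho$ and $\pref$ be uniform. Take $r_1(s,a)=\mathbf 1\{a=x_s\}$ for a uniformly random string $x$, and $r_2=0$. The optimal policy has concentrability $2$. If agent $2$ holds a $1/8$-optimal policy after training, it predicts three quarters of the bits of $x$ on average. By Fano's inequality it has received $\Omega(|\cS|)$ bits.
\end{rmk}

\subsection{Proposed algorithm}\label{sec:alg}

The algorithm uses only the pairs $(s,a)$ with $\mu(s,a)>0$. They form a sub-environment that is closed under transitions and contains the support of $\rho$. All functions below are defined on it.

\paragraph{Flows.}
We treat discounting as a transition to an extra state $\bot$. An \emph{edge} is a triple $(s,a,s')$ with tail $s$, head $s'\in\cS\cup\{\bot\}$ and positive weight
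\[
w(s,a,s')=\gamma\,\mu(s,a)P(s'|s,a)\quad(s'\in\cS),\qquad w(s,a,\bot)=(1-\gamma)\mu(s,a).
\]
The weights sum to one. Let $\ip\cdot\cdot$ and $\|\cdot\|$ be the inner product and norm of $L^2(w)$. A function of $(s,a)$ is regarded as a function on edges, and its norm is then that of $L^2(\mu)$. For $V:\cS\to\mathbb R$ set $V(\bot)=0$ and
\[
\nabla V(s,a,s')=V(s)-V(s').
\]
Let $\Gamma$ be the orthogonal projection onto the subspace of all such $\nabla V$.

By \eqref{eq:flow}, the density ratio $y=d^\pi/\mu$ of any policy satisfies $\ip y{\nabla V}=(1-\gamma)V(\rho)$ for all $V$. The reference policy has ratio $1$, so every density ratio satisfies $\Gamma(y-1)=0$. We penalize violations of this constraint and minimize
\begin{equation}\label{eq:f}
f(y)=\frac\lambda2\|\Gamma(y-1)\|^2-\ip yr\qquad\text{over } y:\cS\times\cA\to[0,\infty).
\end{equation}

\paragraph{A two-sided critic.}
The projection has a probabilistic form. From a state, choose an outgoing or an incoming edge with probability proportional to its weight, and move to its other end. A loop is listed once in each direction. Stop on reaching $\bot$. For a function $g$ on edges, let $U_g(s)$ be the expected sum of $g$ along this walk from $s$, where edges crossed backwards count with a minus sign. Lemma~\ref{lm:walk} shows that $\Gamma g=\nabla U_g$. Define a matrix $M$, acting on functions of $(s,a)$, by
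\[
(Mg)(s,a)=g(s,a)+\gamma PU_g(s,a)-U_g(s).
\]
It does not involve the rewards, so every agent can compute it.

\paragraph{The ideal iteration.}
Set
\begin{equation}\label{eq:par}
\theta=\frac\varepsilon9,\qquad\lambda=\frac{8H}\theta,\qquad T=\Big\lceil\frac{4\sqrt{\kappa H}}\theta\Big\rceil,\qquad
\xi=\frac{\theta}{4\sqrt H},\qquad\ell_\star=\Big\lceil\log_2\frac{(100H)^T}\xi\Big\rceil.
\end{equation}
Let $\tau_0=1$, and let $\tau_t>1$ solve $\tau_t^2-\tau_t=\tau_{t-1}^2$. Put $\beta_0=0$ and $\beta_t=(\tau_{t-1}-1)/\tau_t\in[0,1]$. Starting from $y^{(-1)}=y^{(0)}=1$, accelerated projected gradient descent on \eqref{eq:f} reads
\begin{equation}\label{eq:iter}
z^{(t)}=(1+\beta_t)y^{(t)}-\beta_ty^{(t-1)},\qquad
y^{(t+1)}=\big(1+r/\lambda+M(z^{(t)}-1)\big)_+.
\end{equation}
Any $y\ge0$ defines the policy
\begin{equation}\label{eq:pol}
\pi_y(a|s)\ \propto\ \pref(a|s)\big((1-\theta)y(s,a)+\theta\big).
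\end{equation}

\paragraph{Evaluation on demand.}
The agents never form these tables. They estimate $y^{(T)}$ only at the current state. For a pair $x=(s,a)$, let $\mathcal D_x$ be the law of $(x',c)$, where $x'$ is drawn with probability proportional to $|M(x,x')|$ and $c=\mathrm{sign}(M(x,x'))\|M(x,\cdot)\|_1$. For a zero row take $c=0$. Then $\E[c\,g(x')]=(Mg)(x)$ for all $g$. Algorithm~\ref{alg:Y} uses such samples recursively, spending many on coarse estimates and few on fine corrections. Algorithm~\ref{alg:main} is the full protocol.

\begin{algorithm}[t]
\caption{Federated flow method (FedFlow), one decision}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the state $s$, and a public seed that is drawn once and reused at every decision.
\STATE From the seed, list the pairs $x$ at which the calls $Y(T,\ell_\star,(s,a))$, $a\in\cA$, read the reward. The list does not depend on the rewards.
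\STATE Sum the integers $\lfloor r_n(x)/\theta\rfloor$ over the agents, for all listed $x$, up and down a spanning tree.
\STATE Compute $\hat y(s,a)=Y(T,\ell_\star,(s,a))$, using $\frac\theta N\sum_n\lfloor r_n(x)/\theta\rfloor$ as the reward at $x$.
\STATE Draw the action from $\pi_{\hat y}(\cdot|s)$ with fresh public coins.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$Y(t,\ell,x)$: an estimate of $y^{(t)}(x)$ at level $\ell\ge-1$}\label{alg:Y}
\begin{algorithmic}[1]
\STATE If $t\le0$ or $\ell=-1$, return $1$.
\STATE Let $Z(j,x')$ stand for $(1+\beta_{t-1})Y(t-1,j,x')-\beta_{t-1}Y(t-2,j,x')$. Every call uses independent randomness.
\FOR{$j=0,\dots,\ell$}
\STATE Let $S_j$ be the average of $c\,\big(Z(j,x')-Z(j-1,x')\big)$ over $8^{\ell-j}$ independent draws $(x',c)\sim\mathcal D_x$.
\ENDFOR
\STATE Return $\big(1+r(x)/\lambda+\sum_{j=0}^\ell S_j\big)_+$.
\end{algorithmic}
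\end{algorithm}

\subsection{Theoretical guarantees}

\begin{thm}[dimension-free communication of FedFlow]\label{thm:up}
Let $\kappa\ge1$ and $\varepsilon\in(0,1)$. For all rewards and every policy $\pi^\circ$ with $C(\pi^\circ)\le\kappa$, FedFlow satisfies
\[
J^\star-\E\,J(\pi_{\hat y})\le2\big(J^\star-J(\pi^\circ)\big)+\varepsilon.
\]
In particular, it is $\varepsilon$-optimal whenever some optimal policy has concentrability at most $\kappa$. Its cost is at most
\[
|\cA|\log(2N)\cdot H^{O(\sqrt{\kappa H}/\varepsilon)}.
\]
\end{thm}

The proof is in Appendix~\ref{app:up}. We note three features of the result.
\begin{itemize}
\item \emph{Origin of the square root.} Although $V^\star$ can be as large as $H$, its increments satisfy $\|\nabla V^\star\|\le\sqrt{2H}$. A penalty $\lambda\asymp H/\varepsilon$ therefore suffices, and acceleration needs $\sqrt{\lambda\kappa/\varepsilon}$ iterations. Each iteration multiplies the cost by a power of $H$.
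\item \emph{Gossip networks.} Step~3 can also use a doubly stochastic mixing matrix that contracts disagreement by a factor $\sigma<1$, as in \citet{yang2023}. After $O(\log(2N/\varepsilon)/(1-\sigma))$ real-valued gossip steps, every agent recovers the integer sums by rounding.
\item \emph{What is shared.} The decision depends on the private rewards only through their sums over agents at the listed pairs.
\end{itemize}

The agents need not be given a reference policy. They can construct one from any distribution that covers an optimal policy pointwise.

\begin{crl}[no reference policy]\label{crl:design}
Suppose that the agents know a distribution $\nu$ on $\cS\times\cA$ and a number $\kappa$ such that $d^{\pi^\star}\le\kappa\nu$. Then they can act $\varepsilon$-optimally at the cost in Theorem~\ref{thm:up}. In particular, if they know a bound $\vartheta\ge\vartheta_\rho$, the cost is at most $|\cA|\log(2N)\cdot H^{O(\sqrt{|\cA|\vartheta}/\varepsilon)}$.
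\end{crl}

One may always take $\nu\propto\max_\pi d^\pi$. Then $\kappa$ is the coverability $\sum_{s,a}\max_\pi d^\pi(s,a)$ of the environment, and the guarantee holds for all rewards.

\section{Communication lower bounds for multi-task RL}

\subsection{Design of the hard instance}\label{sec:hard}

A stage lasting $\sqrt H$ steps has discounted weight about $1/\sqrt H$. Its density ratio can thus be as large as $\sqrt H$ while the concentrability stays bounded. We use this room to store a claim with about $\sqrt H$ possible values. The first action is a claim about a secret bit, and the stage that follows reduces it to a claim that the rewards can check.

\paragraph{Dynamics.}
Fix $k\ge4$ and $H\ge2^k$. Put $D=\lfloor2^{k-2}/k\rfloor$ and $L=kD$, so that
\begin{equation}\label{eq:L}
L\le2^{k-2},\qquad L+4\le2^{k-1}\le H/2.
\end{equation}
Divide $\{1,\dots,L\}$ into $D$ consecutive blocks of length $k$. A \emph{node} is a sequence $u$ of at most $L$ vectors of $\F_2^k$ that are linearly independent within each block. A \emph{leaf} is a node of length $L$. An \emph{index} is a pair $i=(u,h)$ of a leaf and a vector $h\in\F_2^k$. Fix a nonzero $e\in\F_2^k$. The actions are $\cA=\F_2$, and the transitions are as follows.
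\begin{enumerate}
\item At the entrance $\sen$, action $a$ leads to $(\emptyset,ae)$.
\item At $(u,c)$ with $u$ not a leaf, action $a$ leads to $(uv,c+av)$. Here $v$ is drawn after the action, uniformly among the vectors for which $uv$ is a node. There are at least $2^{k-1}$ of them.
\item At $(u,c)$ with $u$ a leaf, either action leads to $(i,\hat z)$, where $i=(u,h)$ for a uniform $h$, and $\hat z=h^\top c$.
\item The next two actions, $j$ and $o$, lead to $(i,\hat z,j)$ and then to the absorbing state $(i,\hat z,j,o)$.
\end{enumerate}
We keep only the states reachable from $\sen$. They form layers $0,\dots,L+4$. We call $u$ or $i$ the \emph{random part} of a state, and the rest its \emph{controlled part}.

\paragraph{Rewards.}
For each index $i$, agent $1$ holds a function $X_i:\F_2\to\F_2$ and agent $2$ holds a pair $Y_i=(j_i,o_i)\in\F_2^2$. Rewards vanish except at the absorbing states, where
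\[
r_1=\mathbf 1\{X_i(j)+o=\hat z\},\qquad r_2=\mathbf 1\{(j,o)=Y_i\}.
\]
Put $z_i=X_i(j_i)+o_i$. Both agents can be rewarded together if and only if $\hat z=z_i$.

\paragraph{The secret.}
Given a bit $b$ and a bit $\omega(u)$ for each non-leaf node, define labels by
\begin{equation}\label{eq:label}
m(\emptyset)=be,\qquad m(uv)=m(u)+\omega(u)v.
\end{equation}
We call $(X,Y)$ \emph{admissible with secret $b$} if, for some $\omega$, we have $z_{(u,h)}=h^\top m(u)$ for all indices.

\subsection{Theoretical guarantees}

\begin{thm}[lower bound for all protocols]\label{thm:low}
There are universal constants $c_0,R_0>0$ with the following property. Let $\kappa\ge12$, $\varepsilon\le1/256$ and $R=\min\{H,\sqrt{\kappa H}/\varepsilon\}\ge R_0$. There is an environment with two actions and uniform $\pref$ in which every two-agent protocol that is $\varepsilon$-optimal whenever some optimal policy has concentrability at most $\kappa$ has cost at least
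\[
\exp(c_0R/\log R).
\]
\end{thm}

The same construction applies to stronger forms of coverage.

\begin{thm}[lower bounds under stronger coverage]\label{thm:var}
For every sufficiently large $k$ and each of the following conditions, there is a two-action environment that satisfies the condition and in which every two-agent protocol that is $1/192$-optimal for all rewards has cost $\exp(\Omega(2^k/k))$:
\begin{enumerate}
\item[(a)] $H=4^k$, and $C(\pi)\le17$ for every policy $\pi$;
\item[(b)] $H=2^k$, and $\vartheta_\rho\le2\cdot4^k$ for all rewards.
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix~\ref{app:low}. Since $H\le\vartheta_\rho$, part (b) and Corollary~\ref{crl:design} give the complexity $\exp(\widetilde\Theta(\sqrt{\vartheta_\rho}))$ stated in the introduction.

When $\sqrt{\kappa H}/\varepsilon>H$, we use Theorem~1 of \citet{kearns2002}. It gives a randomized rule that makes $(|\cA|H/\varepsilon)^{O(H\log(H/\varepsilon))}$ calls to a generative model per decision and induces an $\varepsilon$-optimal policy. The agents can run it by drawing transitions with public coins and summing rounded rewards. Together with Theorems~\ref{thm:up} and~\ref{thm:low}, this yields the characterization.

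\begin{crl}[communication complexity]
Take two agents and two actions, and let $H,\kappa,\varepsilon$ be as in Theorem~\ref{thm:low}. The least cost $B^\star$ that permits $\varepsilon$-optimality in every environment, whenever some optimal policy has concentrability at most $\kappa$, satisfies
\[
\Omega(R/\log R)\le\log B^\star\le O\big(R\log^2(H/\varepsilon)\big).
\]
\end{crl}

Up to logarithmic factors, the cost is therefore subexponential in $H$ exactly when $\kappa\ll\varepsilon^2H$. The same bounds hold for the number of reward queries per decision made by a single planner who knows the dynamics. Indeed, both protocols only query rewards, and in the hard instance a query can be answered with two bits.

\section{Conclusions}

We have determined the dimension-free communication complexity of federated multi-task RL under coverage alone, up to logarithmic factors in the exponent. Coverage replaces the horizon by its square root, and no protocol does better. Polynomial communication thus requires further structure, such as the realizability assumed by FedNAC. FedFlow uses the known dynamics to follow the reference policy backwards in time, and we do not know whether forward simulation alone can reach the same exponent. It also remains open whether a bounded \emph{pointwise} density ratio permits a smaller dependence on the horizon.

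\begin{thebibliography}{99}\small
\bibitem[Aaronson and Wigderson(2009)]{aaronson2009} Aaronson, S. and Wigderson, A. (2009). Algebrization: A new barrier in complexity theory. \emph{ACM Transactions on Computation Theory}, 1(1).
\bibitem[Amortila et~al.(2024)]{amortila2024} Amortila, P., Foster, D.~J., and Krishnamurthy, A. (2024). Scalable online exploration via coverability. In \emph{ICML}.
\bibitem[arXiv:2612.24588(2026)]{spanning2026} arXiv:2612.24588 (2026). When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity.
\bibitem[Azar et~al.(2013)]{azar2013} Azar, M.~G., Munos, R., and Kappen, H.~J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3).
\bibitem[Beck and Teboulle(2009)]{beck2009} Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM Journal on Imaging Sciences}, 2(1).
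\bibitem[Beck et~al.(2023)]{beck2023} Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint.
\bibitem[Bogdanov et~al.(2016)]{bogdanov2016} Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}.
\bibitem[Giles(2008)]{giles2008} Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3).
\bibitem[Kearns et~al.(2002)]{kearns2002} Kearns, M., Mansour, Y., and Ng, A.~Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49.
\bibitem[Krishnamurthy et~al.(2025)]{krish2025} Krishnamurthy, A., Li, G., and Sekhari, A. (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
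\bibitem[Lee et~al.(2013)]{lee2013} Lee, Y.~T., Rao, S., and Srivastava, N. (2013). A new approach to computing maximum flows using electrical flows. In \emph{STOC}.
\bibitem[Lund et~al.(1992)]{lund1992} Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39(4).
\bibitem[Mhammedi et~al.(2024)]{mhammedi2024} Mhammedi, Z., Foster, D.~J., and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
\bibitem[Papadimitriou(1985)]{papa1985} Papadimitriou, C.~H. (1985). Games against nature. \emph{Journal of Computer and System Sciences}, 31(2).
\bibitem[Parnas and Ron(2007)]{parnas2007} Parnas, M. and Ron, D. (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoretical Computer Science}, 381.
\bibitem[Salgia and Chi(2024)]{salgia2024} Salgia, S. and Chi, Y. (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
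\bibitem[Shamir(1979)]{shamir1979} Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM}, 22(11).
\bibitem[Sherstov(2011)]{sherstov2011} Sherstov, A.~A. (2011). The pattern matrix method. \emph{SIAM Journal on Computing}, 40(6).
\bibitem[Xie et~al.(2023)]{xie2023} Xie, T., Foster, D.~J., Bai, Y., Jiang, N., and Kakade, S.~M. (2023). The role of coverage in online reinforcement learning. In \emph{ICLR}.
\bibitem[Yang et~al.(2023)]{yang2023} Yang, T., Cen, S., Wei, Y., Chen, Y., and Chi, Y. (2023). Federated natural policy gradient and actor critic methods for multi-task reinforcement learning. arXiv:2311.00201.
\bibitem[Zeng et~al.(2021)]{zeng2021} Zeng, S., Anwar, M.~A., Doan, T.~T., Raychowdhury, A., and Romberg, J. (2021). A decentralized policy gradient approach to multi-task reinforcement learning. In \emph{UAI}.
\bibitem[Zeng et~al.(2024)]{zeng2024} Zeng, S., Doan, T.~T., and Romberg, J. (2024). Natural policy gradient and actor critic methods for constrained multi-task reinforcement learning. arXiv:2405.02456.
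\bibitem[Zhan et~al.(2022)]{zhan2022} Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J.~D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. In \emph{COLT}.
\bibitem[Zhu et~al.(2024)]{zhu2024} Zhu, F., Heath, R.~W., and Mitra, A. (2024). Towards fast rates for federated and multi-task reinforcement learning. arXiv:2409.05291.
\end{thebibliography}

\appendix

\section{Convergence analysis of FedFlow}\label{app:up}

We use four lemmas, proved in Appendix~\ref{app:uplm}. They concern the sub-environment on the support of $\mu$, and $V^\star$ and $J^\star$ in them refer to it.

\begin{lm}[the critic]\label{lm:walk}
For every $g$ we have $\Gamma g=\nabla U_g$. Every row of $M$ has $\ell^1$-norm at most $5H$.
\end{lm}

\begin{lm}[from approximate flows to policies]\label{lm:round}
For every $y:\cS\times\cA\to[0,\infty)$,
\[
J^\star-J(\pi_y)\le2\big(J^\star-\ip yr\big)+\frac{4H}\theta\|\Gamma(y-1)\|^2+3\theta.
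\]
\end{lm}

\begin{lm}[acceleration]\label{lm:acc}
For every $y^\circ\ge0$, the iterates \eqref{eq:iter} satisfy $f(y^{(T)})\le f(y^\circ)+2\lambda\|y^\circ-1\|^2/(T+1)^2$.
\end{lm}

\begin{lm}[evaluation on demand]\label{lm:ml}
For all $t\ge0$, $\ell\ge-1$ and $x$,
\[
\Big(\E\big[(Y(t,\ell,x)-y^{(t)}(x))^2\big]\Big)^{1/2}\le(100H)^t\,2^{-\ell}.
\]
The call reads the reward at most $9^t16^\ell$ times.
\end{lm}

\subsection{Proof of Theorem~\ref{thm:up}}

In Steps 1 and 2 we work in the sub-environment, and $r$ denotes the rounded reward that the algorithm uses.

\paragraph{Step 1: optimization error.}
The ratio $y^\circ=d^{\pi^\circ}/\mu$ satisfies $f(y^\circ)=-J(\pi^\circ)$ and $\|y^\circ-1\|^2=C(\pi^\circ)-1\le\kappa$. By Lemma~\ref{lm:acc} and \eqref{eq:par},
\begin{equation}\label{eq:opt}
f(y^{(T)})\le-J(\pi^\circ)+\frac{16H\kappa}{\theta(T+1)^2}\le-J(\pi^\circ)+\theta.
\end{equation}

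\paragraph{Step 2: estimation error.}
For a fixed seed, $\hat y$ is a fixed nonnegative function, and the agents execute the stationary policy $\pi_{\hat y}$. Lemma~\ref{lm:ml} gives $\E\|\hat y-y^{(T)}\|^2\le\xi^2$. Since $\Gamma$ is an orthogonal projection and $\|r\|\le1$,
\[
\E\|\Gamma(\hat y-1)\|^2\le2\|\Gamma(y^{(T)}-1)\|^2+2\xi^2,\qquad\E\ip{\hat y}r\ge\ip{y^{(T)}}r-\xi.
\]
Apply Lemma~\ref{lm:round} to $\hat y$ and recall that $\lambda=8H/\theta$. Using \eqref{eq:opt} and $\xi=\theta/(4\sqrt H)$, we get
\begin{equation}\label{eq:six}
J^\star-\E J(\pi_{\hat y})\le2\big(J^\star+f(y^{(T)})\big)+3\theta+2\xi+\frac{8H\xi^2}\theta
\le2\big(J^\star-J(\pi^\circ)\big)+6\theta.
\end{equation}

\paragraph{Step 3: returning to the original problem.}
Inequality \eqref{eq:six} stays true when $J^\star$ is increased on both sides, so it holds with the optimum of the full environment. Rounding lowers the value of every policy by an amount in $[0,\theta]$. Restoring the true reward therefore adds at most $\theta+2\theta$ to the bound. The total is $9\theta=\varepsilon$.

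\paragraph{Step 4: communication.}
By Lemma~\ref{lm:ml}, the list has at most
\[
|\cA|\,9^T16^{\ell_\star}\le16|\cA|\,9^T(100H)^{4T}\xi^{-4}
\]
entries. Each costs at most $2\lceil\log_2(1+N/\theta)\rceil$ bits per link. Since $H\ge2$ and $1/\theta\le T$, the total is $|\cA|\log(2N)H^{O(T)}$.\qed

\subsection{Proof of Corollary~\ref{crl:design}}

We use a logarithmic design, similar in purpose to the policy covers of \citet{amortila2024}. Let $\mathcal K$ be the polytope of visitation distributions $d\le\kappa\nu$. It is nonempty and does not depend on the rewards. Let $\mathcal X$ be the union of the supports of its members, and let $\mu$ maximize $\sum_{x\in\mathcal X}\nu(x)\log d(x)$ over $d\in\mathcal K$. Then $\mu>0$ on $\mathcal X$, and first-order optimality gives $\sum_{x\in\mathcal X}\nu(x)d(x)/\mu(x)\le1$ for every $d\in\mathcal K$. Hence $\sum_{x\in\mathcal X}d(x)^2/\mu(x)\le\kappa$. Take $\pref$ to be a stationary policy with visitation distribution $\mu$, and apply Theorem~\ref{thm:up}. For the last claim use $\nu(s,a)=\rho(s)/|\cA|$ and $\kappa=|\cA|\vartheta/H$.\qed

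\section{Analysis of the lower bounds}\label{app:low}

The following properties of the instance in Section~\ref{sec:hard} are proved in Appendix~\ref{app:lowlm}.

\begin{lm}[the secret is the best first action]\label{lm:gap}
Let $(X,Y)$ be admissible with secret $b$, and start at $\sen$. Any policy whose first action differs from $b$ has normalized value at least $1/16$ below the optimum.
\end{lm}

For a state $s$ in layer $t$, let $p_t(s)$ be the probability of its random part, which does not depend on the policy. Let $\nu_t(s)$ be the probability of $s$ after $t$ uniformly random actions from $\sen$. Write $d^\pi_{\mathsf{in}}$ for the visitation distribution from $\sen$, and $\mu_{\mathsf{in}}$ for that of the uniform policy.

\begin{lm}[coverage]\label{lm:cov}
We have $\nu_t(s)\ge2^{-k}p_t(s)$ in every layer, and $\nu_t(s)\ge p_t(s)/8$ in the absorbing layer. For every policy $\pi$,
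\[
\sum_{s,a}d^\pi_{\mathsf{in}}(s,a)^2/\mu_{\mathsf{in}}(s,a)\le16+4^k/H.
\]
\end{lm}

\begin{lm}[cost of finding the secret]\label{lm:cc}
A public-coin protocol that outputs the secret with probability at least $3/4$ on every admissible input must send at least $2^D-3$ bits.
\end{lm}

Suppose that $\rho(\sen)\ge64\varepsilon$, and that a protocol is $\varepsilon$-optimal on all admissible inputs. For fixed inputs it acts as a randomized history-dependent policy. By Lemma~\ref{lm:gap}, given $s_0=\sen$, its first action differs from the secret with probability at most $16\varepsilon/\rho(\sen)\le1/4$. Lemma~\ref{lm:cc} then shows that its cost satisfies
\begin{equation}\label{eq:B}
B\ge2^D-3,\qquad D=\lfloor2^{k-2}/k\rfloor.
\end{equation}
It remains to choose $k$ and $\rho$ and to verify coverage.

\subsection{Proof of Theorem~\ref{thm:low}}

Choose $k$ with $2^k\le R/256<2^{k+1}$. Then $2^k\le H$, and $k\ge4$ for large $R_0$. Add two states $s_{\mathsf{out}}$ and $s_{\mathsf{top}}$. The state $s_{\mathsf{top}}$ is absorbing and gives both agents reward $1$. At $s_{\mathsf{out}}$ the reward is $0$, action $0$ leads to $s_{\mathsf{top}}$, and action $1$ leads to $\sen$. Put $\rho(\sen)=p=64\varepsilon\le1/4$ and $\rho(s_{\mathsf{out}})=1-p$.

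Some optimal policy $\pi^\star$ takes action $0$ at $s_{\mathsf{out}}$. On the two new states, its density ratio to the uniform policy is at most $4$. On the other states,
\[
d^{\pi^\star}=p\,d^{\pi^\star}_{\mathsf{in}},\qquad\mu=\big(p+\gamma(1-p)/2\big)\mu_{\mathsf{in}}\ge\mu_{\mathsf{in}}/4.
\]
Lemma~\ref{lm:cov} and $4^k\le2^{-16}\kappa H/\varepsilon^2$ give
\[
C(\pi^\star)\le4+4p^2\big(16+4^k/H\big)\le8+\kappa/4\le\kappa.
\]
So the protocol is $\varepsilon$-optimal on all admissible inputs, and \eqref{eq:B} holds with $D=\Omega(R/\log R)$.\qed

\subsection{Proof of Theorem~\ref{thm:var}}

For (a), start at $\sen$ with probability one and take $\pref$ uniform. The claim follows from Lemma~\ref{lm:cov} and \eqref{eq:B}.

For (b), take
\[
\rho=\frac13\nu_0+\frac1{3(L+3)}\sum_{t=1}^{L+3}\nu_t+\frac13\nu_{L+4}.
\]
Under any policy, given that a layer is visited, the random part has its usual law there. A non-absorbing layer is visited at most once, so its states have $d^\pi(s)\le p_t(s)/H$. Absorbing states have $d^\pi(s)\le p_t(s)$. By Lemma~\ref{lm:cov} and \eqref{eq:L},
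\[
\vartheta_\rho\le\max\{3(L+3)2^k,\ 24H\}\le2\cdot4^k.
\]
Since $\rho(\sen)=1/3=64/192$, \eqref{eq:B} applies.\qed

\section{Proof of key lemmas for FedFlow}\label{app:uplm}

\subsection{Proof of Lemma~\ref{lm:walk}}

The edges with tail $s$ have total weight $\mu(s)$. By \eqref{eq:flow}, those with head $s$ have total weight $\mu(s)-(1-\gamma)\rho(s)\le\mu(s)$. Each step of the walk thus reaches $\bot$ with probability at least $1/(2H)$. Its expected length is at most $2H$, and $\|U_g\|_\infty\le2H\|g\|_\infty$. It follows that $\|Mg\|_\infty\le(1+4H)\|g\|_\infty$, which proves the bound on the rows.

Conditioning on the first step of the walk from $s$ and rearranging gives
\[
\sum_{\text{edges with tail }s}w\cdot(g-\nabla U_g)\ -\sum_{\text{edges with head }s}w\cdot(g-\nabla U_g)=0.
\]
The left side is $\ip{g-\nabla U_g}{\nabla\mathbf 1_s}$, where $\mathbf 1_s$ is the indicator of $s$. So $g-\nabla U_g$ is orthogonal to every $\nabla V$, and $\Gamma g=\nabla U_g$.\qed

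\subsection{Proof of Lemma~\ref{lm:round}}

Put $\delta=\|\Gamma(y-1)\|$ and $\bar y=(1-\theta)y+\theta$. Since $\ip1{\nabla V}=(1-\gamma)V(\rho)$ and $\bar y-1=(1-\theta)(y-1)$, every $V$ satisfies
\begin{equation}\label{eq:viol}
\big|\ip y{\nabla V}-(1-\gamma)V(\rho)\big|\le\delta\|\nabla V\|,\qquad
\big|\ip{\bar y}{\nabla V}-(1-\gamma)V(\rho)\big|\le\delta\|\nabla V\|.
\end{equation}
Let $\Delta(s,a)=V^\star(s)-r(s,a)-\gamma PV^\star(s,a)\ge0$. Under $w$, the conditional mean of $\nabla V^\star$ given $(s,a)$ is $r+\Delta$. In particular $\ip1{r+\Delta}=J^\star\le1$. Below, a function of the state inside an inner product is evaluated at the tail of the edge.

\paragraph{Step 1: the increments of $V^\star$.}
On each edge, $(\nabla V^\star)^2=2V^\star(s)\nabla V^\star-\nabla((V^\star)^2)$. Moreover $\ip1{\nabla((V^\star)^2)}=(1-\gamma)\E_\rho[(V^\star)^2]\ge0$. Hence
\[
\|\nabla V^\star\|^2\le2\ip{V^\star}{r+\Delta}\le2H.
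\]
By \eqref{eq:viol},
\begin{equation}\label{eq:gapflow}
\ip{\bar y}\Delta\le\ip y\Delta+\theta=\ip y{\nabla V^\star}-\ip yr+\theta\le J^\star-\ip yr+\delta\sqrt{2H}+\theta.
\end{equation}

\paragraph{Step 2: a convex test function.}
Let $G=V^\star-V^{\pi_y}$, which takes values in $[0,H]$. The Bellman equation of $\pi_y$ gives
\[
\sum_a\pi_y(a|s)\big(G(s)-\gamma PG(s,a)-\Delta(s,a)\big)=0\qquad\text{for every }s.
\]
Since $\pi_y(a|s)\propto\mu(s,a)\bar y(s,a)$, it follows that
\begin{equation}\label{eq:bell}
\ip{\bar y}{\alpha\,\nabla G}=\ip{\bar y}{\alpha\,\Delta}\qquad\text{for every }\alpha:\cS\to\mathbb R.
\end{equation}
Put $\Psi=G+G^2/(2H)$. On each edge,
\[
\nabla\Psi=\Big(1+\frac{G(s)}H\Big)\nabla G-\frac{(\nabla G)^2}{2H},\qquad|\nabla\Psi|\le2|\nabla G|.
\]
Use \eqref{eq:bell} with $\alpha=1+G/H\le2$, together with $\bar y\ge\theta$, to obtain
\[
\ip{\bar y}{\nabla\Psi}\le2\ip{\bar y}\Delta-\frac\theta{2H}\|\nabla G\|^2.
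\]
Now apply \eqref{eq:viol} to $\Psi\ge G$, and maximize over the value of $\|\nabla G\|$:
\[
J^\star-J(\pi_y)\le(1-\gamma)\Psi(\rho)\le2\ip{\bar y}\Delta-\frac\theta{2H}\|\nabla G\|^2+2\delta\|\nabla G\|
\le2\ip{\bar y}\Delta+\frac{2H\delta^2}\theta.
\]

\paragraph{Step 3: combining the bounds.}
Insert \eqref{eq:gapflow} and use $2\delta\sqrt{2H}\le\theta+2H\delta^2/\theta$.\qed

\subsection{Proof of Lemma~\ref{lm:acc}}

This is the argument of \citet{beck2009}. We include it because $y^\circ$ need not be a minimizer. The function $f$ is convex and $\lambda$-smooth on $L^2(\mu)$. By Lemma~\ref{lm:walk}, its gradient at $z$ is $\lambda(U_{z-1}-\gamma PU_{z-1})-r$. Thus $y^{(t+1)}$ minimizes, over $y\ge0$, the quadratic upper model of $f$ at $z^{(t)}$ with curvature $\lambda$. Strong convexity of this model and convexity of $f$ give, for every $u\ge0$,
\[
f(y^{(t+1)})\le f(u)+\frac\lambda2\Big(\|u-z^{(t)}\|^2-\|u-y^{(t+1)}\|^2\Big).
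\]
Put $v^{(0)}=1$ and $v^{(t+1)}=y^{(t)}+\tau_t(y^{(t+1)}-y^{(t)})$. Choose $u=(1-1/\tau_t)y^{(t)}+y^\circ/\tau_t$. Then $u-z^{(t)}=(y^\circ-v^{(t)})/\tau_t$ and $u-y^{(t+1)}=(y^\circ-v^{(t+1)})/\tau_t$. With $E_t=f(y^{(t)})-f(y^\circ)$, convexity yields
\[
\tau_t^2E_{t+1}\le(\tau_t^2-\tau_t)E_t+\frac\lambda2\Big(\|y^\circ-v^{(t)}\|^2-\|y^\circ-v^{(t+1)}\|^2\Big).
\]
The coefficient of $E_t$ equals $\tau_{t-1}^2$ for $t\ge1$ and vanishes for $t=0$. Summing gives $\tau_{T-1}^2E_T\le\frac\lambda2\|y^\circ-1\|^2$. Finally $\tau_t\ge\tau_{t-1}+1/2$, so $\tau_{T-1}\ge(T+1)/2$.\qed

\subsection{Proof of Lemma~\ref{lm:ml}}

Put $K=100H$. We use induction on $t$. Calls with $t\le0$ are exact and read nothing. Let $t\ge1$. By the induction hypothesis, for all $j\ge-1$ and $x'$, the root mean square error of $Z(j,x')$ as an estimate of $z^{(t-1)}(x')$ is at most $3K^{t-1}2^{-j}$. By Lemma~\ref{lm:walk}, $|c|\le5H$.

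Since $Z(-1,\cdot)=1$, we have $|z^{(t-1)}-1|\le6K^{t-1}$. Hence $|y^{(t)}-1|\le1+30HK^{t-1}\le2K^t$, which is the claim for $\ell=-1$.

Now let $\ell\ge0$. The means of the $S_j$ telescope to $\E[c\,(Z(\ell,x')-1)]$. This differs from $M(z^{(t-1)}-1)(x)$ by at most $15HK^{t-1}2^{-\ell}$. Each term averaged in $S_j$ has root mean square at most $45HK^{t-1}2^{-j}$. The terms are independent, so
\[
\mathrm{Var}\Big(\sum_{j=0}^\ell S_j\Big)\le(45HK^{t-1})^2\sum_{j=0}^\ell8^{j-\ell}4^{-j}\le2\,(45HK^{t-1})^2\,4^{-\ell}.
\]
The positive part is $1$-Lipschitz. The error is therefore at most $(15+45\sqrt2)HK^{t-1}2^{-\ell}\le K^t2^{-\ell}$.

Each term of $S_j$ makes four calls at level at most $j$. The number of reads is thus at most
\[
1+\sum_{j=0}^\ell8^{\ell-j}\cdot4\cdot9^{t-1}16^j\le1+8\cdot9^{t-1}16^\ell\le9^t16^\ell.
\]
Calls at level $-1$ read nothing. This completes the induction.\qed

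\section{Proof of key lemmas for the lower bounds}\label{app:lowlm}

\subsection{Proof of Lemma~\ref{lm:gap}}

The normalized value from $\sen$ is $\gamma^{L+4}$ times the expected average reward at the absorbing state. Consider the policy that plays $b$, then $\omega(u)$ at each non-leaf node $u$, and finally $j_i$ and $o_i$. By \eqref{eq:label} it keeps $c=m(u)$. It ends with $\hat z=z_i$ and average reward $1$.

After the other first action we have $c\ne m(\emptyset)$. Whenever $c\ne m(u)$, action $a$ changes the discrepancy to $c+m(u)+(a+\omega(u))v$. This vanishes only if $v=c+m(u)$, which has probability at most $2^{1-k}$. By \eqref{eq:L}, under any policy the discrepancy is nonzero at the leaf with probability at least $1-L2^{1-k}\ge1/2$. Given this, $\hat z\ne z_i$ with probability $1/2$ over $h$, and then the average reward is at most $1/2$. The expected average reward is therefore at most $7/8$. The loss is at least $\gamma^{L+4}/8\ge(1-(L+4)/H)/8\ge1/16$.\qed

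\subsection{Proof of Lemma~\ref{lm:cov}}

Given the random part, the controlled part is an $\F_2$-linear function of the actions taken so far. Under uniformly random actions it is therefore uniform on its reachable values. There are at most $2^k$ such values in each layer, and at most $8$ in the absorbing layer. This proves the bounds on $\nu_t$.

Under any policy, a state $s$ of layer $t$ is reached with probability at most $p_t(s)$. Allowing a factor $2$ for the action, the ratio $d^\pi_{\mathsf{in}}/\mu_{\mathsf{in}}$ is at most $16$ in the absorbing layer and at most $2^{k+1}$ elsewhere. The non-absorbing layers have total visitation mass at most $(L+4)/H\le2^{k-1}/H$. Averaging the ratio under $d^\pi_{\mathsf{in}}$ gives at most $16+4^k/H$.\qed

\subsection{Proof of Lemma~\ref{lm:cc}}

Draw the bits $\omega(u)$ independently and uniformly. Let $\mathcal Z_b$ be the law of $z=(h^\top m(u))_{(u,h)}$ when the secret is $b$, and put $q=2^D$.

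\paragraph{Step 1: fewer than $q$ coordinates reveal nothing.}
Let $u$ be a node at a block boundary, with $g$ blocks below it. We claim that, for any set of fewer than $2^g$ leaves below $u$, the joint law of their labels given $m(u)$ does not depend on $m(u)$. For $g=0$ the set is empty.

For $g\ge1$, consider the descendants $u'$ of $u$ one block down. Given their labels, their subtrees are independent. At most one of these subtrees contains $2^{g-1}$ or more of the chosen leaves. By induction, the chosen leaves in each of the others have a law that does not depend on $m(u')$. If there is an exceptional $u'$, then $m(u')=m(u)+\sum_{t=1}^k\omega_tv_t$, where the $\omega_t$ are independent uniform bits and the $v_t$ form a basis. So $m(u')$ is uniform whatever $m(u)$ is. This proves the claim.

It follows that $\mathcal Z_0$ and $\mathcal Z_1$ have the same marginal on every set of fewer than $q$ indices.

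\paragraph{Step 2: rectangles have small bias.}
This step is the pattern matrix argument of \citet{sherstov2011}. Draw $z\sim\mathcal Z_b$, draw all $X_i$ and $j_i$ uniformly, and set $o_i=X_i(j_i)+z_i$. The resulting input is admissible with secret $b$. Call its law $\mathbb P_b$, and let $\mathbb U$ be the uniform law on all inputs $(X,Y)$. Fourier expansion in $z$ and Step~1 give
\[
\frac{d\mathbb P_1}{d\mathbb U}-\frac{d\mathbb P_0}{d\mathbb U}=\sum_{|I|\ge q}c_I\prod_{i\in I}(-1)^{X_i(j_i)+o_i},\qquad
c_I=(\E_{\mathcal Z_1}-\E_{\mathcal Z_0})\,(-1)^{\sum_{i\in I}z_i}\in[-2,2].
\]
For $j\in\F_2$ put $\phi_j(X_i)=(-1)^{X_i(j)}$ and $\psi_j(Y_i)=\sqrt2\,\mathbf 1\{j_i=j\}(-1)^{o_i}$. Under $\mathbb U$, each of the families $\{1,\phi_0,\phi_1\}$ and $\{1,\psi_0,\psi_1\}$ is orthonormal, and
\[
(-1)^{X_i(j_i)+o_i}=2^{-1/2}\sum_{j\in\F_2}\phi_j(X_i)\psi_j(Y_i).
\]
The difference of densities therefore equals
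\[
\sum_{|I|\ge q}\ \sum_{\mathbf j\in\F_2^I}c_I\,2^{-|I|/2}\,\phi_{I,\mathbf j}(X)\,\psi_{I,\mathbf j}(Y).
\]
Here the products $\phi_{I,\mathbf j}=\prod_{i\in I}\phi_{\mathbf j(i)}(X_i)$ are orthonormal, and so are the corresponding products $\psi_{I,\mathbf j}$. By the inequalities of Cauchy--Schwarz and Bessel, every rectangle $\mathcal R=\mathcal R_1\times\mathcal R_2$ satisfies
\[
|\mathbb P_1(\mathcal R)-\mathbb P_0(\mathcal R)|\le2\cdot2^{-q/2}\sqrt{\mathbb U(\mathcal R)}.
\]

\paragraph{Step 3: summing over transcripts.}
Suppose that the protocol sends at most $B$ bits, and append its output to the transcript. For fixed coins, the transcripts partition the inputs into at most $2^{B+1}$ rectangles. By Step~2 and Cauchy--Schwarz, the total variation distance between the transcript laws under $\mathbb P_0$ and $\mathbb P_1$ is at most $2^{(B+1-q)/2}$. The same bound holds after averaging over the coins. Success probability $3/4$ forces this distance to be at least $1/2$. Hence $B\ge q-3$.\qed

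\end{document}
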